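\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Bound for Relax-and-Round Unit Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grid operators must schedule ever more generators in ever less time, so fast
unit commitment (\textbf{UC}) methods need guarantees that are easy to check.
Regev, Brody, Foltz, Tsybina and Pele\v{s} bound the error of relax-and-round
UC by $(3+s)C_{\max}$, where $s$ counts the sampled demand levels and
$C_{\max}$ bounds the cost of one discretionary unit. We give a
self-contained proof in two short paragraphs: rounding changes at most $3+s$
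terms of the objective, and each of them stays between $0$ and $C_{\max}$.
This removes from the original argument an auxiliary solution and a
monotonicity claim that can fail. We keep the three conventions about the
algorithm on which that argument relies, and show by examples that the bound
is false without any one of them. For a suitable choice of the future output
variables, the same proof gives $3C_{\max}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Data centers add volatile loads and many small generators to the power grid.
UC problems are therefore growing while the time available to solve them is
shrinking. Relax-and-round UC (\textbf{RRUC}) responds by solving a continuous
relaxation, rounding the commitments, and dispatching the chosen
units~\cite{oneperiod,ramp}.

Regev et al.~\cite[Theorem~1]{horizons} bound the additive error of RRUC by
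$(3+s)C_{\max}$, whatever the number of generators. We know of no other proof
of their theorem. A later extension to transmission constraints leaves an
approximation bound for that setting open~\cite{transmission}.

Bounds of this kind have a long history. Aubin and Ekeland~\cite{aubin} used
the Shapley--Folkman theorem to estimate the duality gap of separable problems.
Bertsekas et al.~\cite{bertsekas} showed that the relative gap of UC shrinks as
units are added. Udell and Boyd~\cite{udell} gave a constructive bound using
convex envelopes and extreme points. These arguments charge the error to a few
exceptional terms of the objective.

Another line of work rounds a vertex of a linear program (\textbf{LP}), as in
multidimensional knapsack~\cite{frieze}; see~\cite[Lemma~3 and
Corollary~4]{pritchard}. The proof in~\cite{horizons} is of this type. It
quotes an LP result to count the fractional commitments, and rounds them all
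down to a possibly infeasible solution. It bounds the cost of that solution by
asserting that the objective is nondecreasing in each commitment. It then
rounds some commitments back up, and compares production and switching costs
separately before and after dispatch.

The monotonicity assertion can fail, because shutting a unit down incurs a
penalty. The detour through the rounded-down solution is also unnecessary. Once
production and switching costs are grouped by unit, each discretionary unit
costs a weighted average of two numbers in $[0,C_{\max}]$. One comparison then
handles rounding in both directions.

This paper contributes the following:
\begin{itemize}
  \item Proving the bound of~\cite{horizons}, with the same constant, by a
  dimension count and one chain of inequalities. No outside theorem, auxiliary
  solution, or monotonicity in the commitments is used.
  \item Stating the three conventions about RRUC that the original proof uses,
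  and showing that none can be dropped.
  \item Observing that a suitable choice of the future outputs removes $s$ from
  the bound.
\end{itemize}
Its scope is limited in two respects:
\begin{itemize}
  \item We prove the theorem for RRUC as the proof in~\cite{horizons} treats
  it. For the pseudocode of~\cite{horizons} taken verbatim, the statement is
  false.
  \item The ingredients are classical. The dimension count is the standard
  proof of the LP fact quoted in~\cite{horizons}, and term-by-term accounting
  appears in~\cite{aubin,udell}. The simplification lies in the cost
  comparison.
\end{itemize}

Section~\ref{sec:rruc} sets out the model, the conventions, and the examples.
Section~\ref{sec:summary} concludes. Appendix~\ref{sec:proof} contains the
theorem and its whole proof, and depends only on Section~\ref{sec:model}.

\section{Relax-and-Round Unit Commitment}
\label{sec:rruc}

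\subsection{Mathematical Formulation}
\label{sec:model}

The theorem concerns one period of the model in~\cite{horizons}, with the
weight $\gamma$ on future costs set to $0$. In the notation of
Table~\ref{tab:variables}, the problem is
\begin{subequations}\label{eq:UC}
\begin{align}
\min_{u_i,P_i,P_{\delta,i}}\;
 & \sum_{i\in\mathcal G} g_i(u_i,P_i) \label{eq:obj}\\
\text{s.t. }\;
 & \max(P_{\min,i},P_{t-1,i}-r_{d,i})\le P_i
   \le\min(P_{\max,i},P_{t-1,i}+r_{u,i}), \label{eq:box}\\
 & u_i\in\{0,1\}\ \ (i\in\mathcal G_d),\qquad
   u_i=1\ \ (i\in\mathcal G_m), \label{eq:binary}\\
 & \sum_{i\in\mathcal G_m}P_i+\sum_{i\in\mathcal G_d}
   \bigl[u_iP_i+(1-u_i)P_{\min,i}\bigr]u_{t-1,i}\ge D-S_r, \label{eq:demand}\\
 & \sum_i u_iP_{\max,i}\ge R_\uparrow, \label{eq:up}\\
 & \sum_i u_iP_{\min,i}\le R_\downarrow, \label{eq:down}\\
 & \sum_i u_iP_{\delta,i}\ge D_\delta\qquad(\delta=1,\dots,s).
   \label{eq:future}
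\end{align}
\end{subequations}
The objective is that of~\cite{horizons}, grouped by unit:
\begin{equation}\label{eq:unitcost}
g_i(v,P)\doteq
\begin{cases}
 v f_i(P)+(1-v)K_i, & i\in\mathcal G_d,\ u_{t-1,i}=1,\\
 vK_i,              & i\in\mathcal G_d,\ u_{t-1,i}=0,\\
 u_{t-1,i}f_i(P),   & i\in\mathcal G_m.
\end{cases}
\end{equation}
Eq.~\eqref{eq:box} imposes output and ramp limits. The $3+s$ constraints
\eqref{eq:demand}--\eqref{eq:future} couple the units through current demand,
two contingencies, and future demand.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{lX}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$u_i$ & Commitment of unit $i$, written $y_i$ when relaxed\\
$P_i$, $P_{\delta,i}$ & Nonnegative output now and at future demand level $\delta$\\
\midrule
$\mathcal G=\mathcal G_m\cup\mathcal G_d$ & The $n$ units, split into must-run and discretionary\\
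$f_i(P)$ & Production cost $a_iP^2+b_iP+c_i$\\
$K_i$ & Penalty for starting or stopping\\
$P_{\min,i}$, $P_{\max,i}$ & Nonnegative output limits\\
$r_{u,i}$, $r_{d,i}$ & Nonnegative limits on ramping up and down\\
$u_{t-1,i}$, $P_{t-1,i}$ & Commitment and output one period earlier\\
$D$, $S_r$ & Current demand, and supply from units already ramping\\
$D_1,\dots,D_s$ & Sampled future demands\\
$R_\uparrow$, $R_\downarrow$ & Contingency thresholds\\
\bottomrule
\end{tabularx}
\caption{\label{tab:variables}Variables (top) and data (bottom) of
Eq.~\eqref{eq:UC}.}
\end{table}

Production costs and penalties are nonnegative. As in~\cite{horizons}, $f_i$ is
nondecreasing on $[P_{\min,i},P_{\max,i}]$, and a running unit (one with
$u_{t-1,i}=1$) is discretionary only if $P_{t-1,i}\le P_{\min,i}+r_{d,i}$.

The \emph{relaxation} replaces $u_i\in\{0,1\}$ by $y_i\in[0,1]$ for
$i\in\mathcal G_d$. With all outputs fixed it is an LP in $y$. We write its
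coupling constraints as $Ay\ge q$, where $A$ has $3+s$ rows. A \emph{rounding}
of $y$ is a binary vector that agrees with $y$ wherever $y$ is $0$ or $1$.
Algorithm~\ref{alg:rruc} outlines one period of RRUC.

\begin{algorithm}[htbp]
\caption{One period of RRUC~\cite{horizons}}
\label{alg:rruc}
\begin{algorithmic}[1]
\State Solve the relaxation, obtaining outputs $P_i^*$ and $P_{\delta,i}^*$
\State With these outputs fixed, solve the LP, obtaining $y^*$
\For{each candidate rounding $u$ of $y^*$ satisfying \eqref{eq:up} and \eqref{eq:down}}
  \State Run economic dispatch on $u$ and record its cost, penalties included
\EndFor
\State \Return the cheapest solution found
\end{algorithmic}
\end{algorithm}

The proof in~\cite{horizons} uses three conventions that its pseudocode does
not enforce. We adopt the same three.
\begin{itemize}
\item[(C1)] \emph{The solution $y^*$ is a vertex of the LP}, as the simplex
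method would return. The LP result quoted in~\cite{horizons} requires this.

\item[(C2)] \emph{The feasible rounding in the theorem's hypothesis is a
candidate.} The proof in~\cite{horizons} takes every rounding to be a
candidate. The pseudocode tries only \emph{prefixes}, which commit the $k$
units with the largest $y_i^*$ for some $k$. Convention (C2) covers the first
version always, and the second when that rounding is a prefix.

\item[(C3)] \emph{Dispatch minimizes \eqref{eq:obj} subject to \eqref{eq:box}
and \eqref{eq:demand}, with $u$ fixed.} The proof in~\cite{horizons} uses this
when it identifies the two objectives and carries feasibility over to the
dispatch problem. The dispatch problem displayed there differs, for example by
omitting $S_r$.
\end{itemize}

\subsection{Instance Details}

Table~\ref{tab:instances} gives one instance for each convention. The instances
explain why the conventions are needed and play no part in the proof. Let
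$N\ge2$ be an integer and let $s$ be arbitrary. Take $R_\downarrow=D_\delta=1$,
$r_{u,i}=r_{d,i}=P_{\max,i}$, and
$P_{t-1,i}=u_{t-1,i}P_{\min,i}$.\footnote{In~\cite{horizons}, $R_\uparrow$ and
$R_\downarrow$ are computed from further data. In that notation, our values
arise from $\sigma_D=S_{\min,r}=0$, $D_{\min,48}=1$, $D_{\max,48}=D$, and
$S_{\max,r}=D+\max_iP_{\max,i}-R_\uparrow$.}
Then \eqref{eq:box} reads $P_{\min,i}\le P_i\le P_{\max,i}$. With
$P_{\delta,i}=P_{\max,i}$, Eq.~\eqref{eq:future} follows from \eqref{eq:up}.
In each instance, the constant of Theorem~\ref{thm:main} is $C_{\max}=1$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{cclllcc}
\toprule
Instance & $(D,S_r,R_\uparrow)$ & Units & State & $[P_{\min},P_{\max}]$ & $f(P)$ & $K$\\
\midrule
1 & $(1,1,N)$   & $N$ small   & off      & $[0,1]$        & $0$ & $1$\\
  &             & $\alpha$    & off      & $[2N,2N(N-1)]$ & $0$ & $0$\\
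  &             & $\beta$     & off      & $[1,N-1]$      & $0$ & $0$\\
\midrule
2 & $(N+2,0,1)$ & $N+1$ small & must-run & $[0,1]$        & $P$ & $0$\\
  &             & $\alpha$    & on       & $[1,3N+1]$     & $0$ & $0$\\
  &             & $\beta$     & on       & $[1,1]$        & $0$ & $1$\\
\midrule
3 & $(N,N,1)$   & $N$ small   & must-run & $[0,1]$        & $P$ & $0$\\
\bottomrule
\end{tabular}
\caption{\label{tab:instances}Units marked off or on are discretionary, with
$u_{t-1,i}=0$ or $1$ respectively. Must-run units have $u_{t-1,i}=1$.}
\end{table}

\subsection{Results}
\label{sec:results}

Write $\OPT$ for the optimal value of \eqref{eq:UC} and $\ALG$ for the cost
that RRUC returns. Theorem~\ref{thm:main} shows that
$\ALG-\OPT\le(3+s)C_{\max}$ under (C1)--(C3). In each case below, the
relaxation is solved optimally, some rounding is feasible at $P^*$, and two of
the conventions hold. Nevertheless $\ALG-\OPT\ge N-1$, which violates the bound
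once $N>4+s$.

\emph{Without (C1).} In Instance~1 the objective is the sum $Y$ of the small
units' commitments. The contingencies read
\[
 2Ny_\alpha+y_\beta\le1,\qquad Y+(N-1)(2Ny_\alpha+y_\beta)\ge N,
\]
so $Y\ge1$. Committing $\beta$ and one small unit gives $\OPT=1$. Another
relaxed optimum has $y^*_\alpha=1/(2N)$, $y^*_\beta=0$, and $y_i^*=1/N$ on the
small units. Its only feasible rounding is the prefix consisting of all small
units, so $\ALG=N$. Udell and Boyd~\cite[Example~2]{udell} use a similar evenly
spread optimum to show that their bound needs extreme points.

\emph{Without (C2).} In Instance~2 let $T\ge0$ be the total output of the small
units. Eqs.~\eqref{eq:demand} and \eqref{eq:down} read
$T+y_\alpha(P_\alpha-1)\ge N$ and $y_\alpha+y_\beta\le1$. The objective
therefore satisfies
\[
 T+1-y_\beta\;\ge\;T+y_\alpha\;\ge\;T+\frac{N-T}{3N}\;\ge\;\frac13 .
\]
The value $1/3$ is attained exactly when $T=0$, $P_\alpha=3N+1$, and
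$(y_\alpha,y_\beta)=(1/3,2/3)$. Thus $y^*$ is unique, and hence a vertex. The
rounding $(u_\alpha,u_\beta)=(1,0)$ is feasible at $P^*$ and costs $1$. A prefix
containing $\alpha$ also contains $\beta$ and violates \eqref{eq:down}. Every
solution without $\alpha$ needs $T\ge N$. So $\OPT=1$, while trying only
prefixes gives $\ALG=N$.

This instance also refutes the monotonicity step in~\cite{horizons}. Rounding
both fractional commitments down raises the objective from $1/3$ to $1$.

\emph{Without (C3).} In Instance~3 the ramping supply covers all demand, so
$\OPT=0$. The dispatch problem displayed in~\cite{horizons} requires
$\sum_iP_i\ge D$, which gives $\ALG=N$.

\section{Conclusions and Further Work}
\label{sec:summary}

The RRUC error bound follows from two facts: a vertex has few fractional
commitments, and each discretionary unit's cost lies in $[0,C_{\max}]$. An
implementation can meet (C1)--(C3) by computing a vertex and dispatching each
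of its at most $2^{3+s}$ roundings against \eqref{eq:demand}. In the setting of
Corollary~\ref{cor:three}, there are at most eight roundings.

Like~\cite{horizons}, we treat $\gamma=0$ and assume that a feasible rounding
exists. Guarantees over several periods, or with transmission constraints,
would need further ideas.

\begin{appendices}
\section{Asymptotic optimality}
\label{sec:proof}

The following is Theorem~1 of~\cite{horizons}, with the conventions of its
proof made explicit.

\begin{theorem}\label{thm:main}
Let $\gamma=0$, and suppose that the pair $(y^*,P^*)$ computed by
Algorithm~\ref{alg:rruc} is optimal for the relaxation. Suppose that
\eqref{eq:UC} has a feasible solution with $P=P^*$ whose commitment $u$
satisfies
\[
 \{i:y_i^*=1\}\subseteq\{i:u_i=1\}\subseteq\{i:y_i^*>0\}.
\]
Then, under \textup{(C1)--(C3)},
\[
 \ALG\le\OPT+(3+s)C_{\max},
\]
where
\[
 C_{\max}\doteq\max_i\max\bigl(f_i(P_{\star,i}),K_i\bigr),\qquad
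 P_{\star,i}\doteq\min(P_{\max,i},P_{\min,i}+r_{u,i}+r_{d,i}).
\]
\end{theorem}

As noted in~\cite{horizons}, $P_{\star,i}$ bounds the output of a running
discretionary unit: combine $P_{t-1,i}\le P_{\min,i}+r_{d,i}$ with
\eqref{eq:box}. Such a unit therefore has $0\le f_i(P_i^*)\le C_{\max}$.

\begin{proof}
Let $F=\{i:0<y_i^*<1\}\subseteq\mathcal G_d$. If $|F|>\operatorname{rank}A$,
then $Az=0$ for some $z\ne0$ supported on $F$. Both points
$y^*\pm\varepsilon z$ are then feasible for the LP when $\varepsilon>0$ is
small, contradicting (C1). So $|F|\le\operatorname{rank}A\le3+s$.

For $i\in F$ and $v\in[0,1]$, Eq.~\eqref{eq:unitcost} expresses $g_i(v,P_i^*)$
as a weighted average of two numbers in $[0,C_{\max}]$. Replacing $y^*$ by $u$
thus raises each of these terms by at most $C_{\max}$, and changes no other
term. Hence
\[
 \ALG\le\sum_i g_i(u_i,P_i^*)
     \le\sum_i g_i(y_i^*,P_i^*)+|F|\,C_{\max}
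     \le\OPT+(3+s)C_{\max}.
\]
The first inequality holds because $u$ is dispatched (C2) and $P^*$ is feasible
for that dispatch (C3). The last holds because the relaxed optimum is at most
$\OPT$.
\end{proof}

\begin{corollary}[{\cite[Corollary~1]{horizons}}]
Consider instances satisfying the hypotheses of Theorem~\ref{thm:main}, with
$s$ and $C_{\max}$ fixed and $0<\OPT\propto n$. Then
$(\ALG-\OPT)/\OPT\to0$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The relative error is at most $(3+s)C_{\max}/\OPT=O(1/n)$.
\end{proof}

\begin{corollary}\label{cor:three}
In Theorem~\ref{thm:main}, suppose also that $P^*_{\delta,i}=P_{\max,i}$ for
all $\delta$ and $i$. Then $\ALG\le\OPT+3C_{\max}$.
\end{corollary}

\begin{proof}
The rows of $A$ from \eqref{eq:future} now repeat the row from \eqref{eq:up},
so $|F|\le\operatorname{rank}A\le3$ in the proof of the theorem.
\end{proof}

Any relaxed optimum whose future outputs respect the capacities $P_{\max,i}$
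can be put in this form before the LP is solved. Raising $P^*_{\delta,i}$ to
$P_{\max,i}$ preserves \eqref{eq:future}, and costs nothing when $\gamma=0$.

Finally, prefixes suffice whenever
$\sum_{i:\,y_i^*>0}P_{\min,i}\le R_\downarrow$. Rounding every fractional
commitment up then satisfies \eqref{eq:down}, and cannot decrease the left side
of \eqref{eq:demand}, \eqref{eq:up}, or \eqref{eq:future}. The result is a
prefix that is feasible at $P^*$, so both the rounding hypothesis and (C2) hold
automatically.

\end{appendices}

\begin{thebibliography}{9}

\bibitem{oneperiod}
S.~Regev, E.~Tsybina, S.~Pele\v{s}, A fast relax-and-round approach to unit
commitment for data center own generation, arXiv:2511.16420 (2025).

\bibitem{ramp}
S.~Regev, E.~Tsybina, S.~Pele\v{s}, Fast relax-and-round unit commitment with
sub-hourly mechanical and ramp constraints, arXiv:2602.03977 (2026).

\bibitem{horizons}
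S.~Regev, E.~J.~R. Brody, C.~Foltz, E.~Tsybina, S.~Pele\v{s}, Fast
relax-and-round unit commitment with economic horizons, arXiv:2603.15934
(2026).

\bibitem{transmission}
E.~J.~R. Brody, C.~Foltz, E.~Tsybina, S.~Pele\v{s}, S.~Regev, Fast
relax-and-round unit commitment with transmission constraints,
arXiv:2609.13480 (2026).

\bibitem{aubin}
J.-P. Aubin, I.~Ekeland, Estimates of the duality gap in nonconvex
optimization, Mathematics of Operations Research 1~(3) (1976) 225--245.

\bibitem{bertsekas}
D.~P. Bertsekas, G.~S. Lauer, N.~R. Sandell, T.~A. Posbergh, Optimal short-term
scheduling of large-scale power systems, IEEE Transactions on Automatic Control
28~(1) (1983) 1--11.

\bibitem{udell}
M.~Udell, S.~Boyd, Bounding duality gap for separable problems with linear
constraints, Computational Optimization and Applications 64~(2) (2016)
355--378.

\bibitem{frieze}
A.~M. Frieze, M.~R.~B. Clarke, Approximation algorithms for the $m$-dimensional
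0--1 knapsack problem: Worst-case and probabilistic analyses, European Journal
of Operational Research 15~(1) (1984) 100--109.

\bibitem{pritchard}
D.~Pritchard, An LP with integrality gap $1+\epsilon$ for multidimensional
knapsack, arXiv:1005.3324 (2010).

\end{thebibliography}

\end{document}
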